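# How Many Moment Inequalities Does a Finite Sample Maximum Score Test Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite sample test of Rosen and Ura for Manski's binary response model uses on the order of $n^{K-1}$ moment inequalities with $n$ observations and $K$ covariates. We determine, up to powers of $\log n$, how few suffice. We take $K\ge2$ fixed, independent errors, and i.i.d. covariates whose direction has a bounded density that is bounded below on some open set. We consider all tests that reject when one of $M$ sample moments, formed with arbitrary nonnegative instruments, crosses a critical value depending only on the covariates. For prescribed power against every alternative that violates the null inequalities by $\rho\ge C/\sqrt n$, the necessary and sufficient number is $\max\{\rho^{-K/2},\,n^{-1/2}\rho^{1/2-K}\}$. At the root-$n$ boundary this is $n^{(2K-3)/4}$ for $K\ge3$, whereas the best subset of the original instruments has size $n^{(K-1)/2}$. Indicators of thin paraboloid shells attain the bound.

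**JEL classification:** C12, C14.

**Keywords:** Finite sample inference, Maximum score, Moment inequalities, Choice of instruments, Minimax testing.

## 1 Introduction

Manski (1975, 1985) introduced the binary response model

$$Y=1\{X\beta+U\ge0\},\qquad \operatorname{median}(U\mid X)=0,$$

in which $X$ is a row vector in $\mathbb R^K$ and heteroskedasticity is unrestricted. Most work on it concerns large samples. Examples are Kim and Pollard (1990) and Horowitz (1992) on estimation, and Chen and Lee (2019) on inference through conditional moment inequalities.

Rosen and Ura (2025), henceforth RU, gave a test of $\beta=b$ that is valid at every sample size conditional on the covariates. Its instruments indicate the observations at which $Xb$ and a second index $Xv$ have opposite signs. One $v$ is taken from each cell of a hyperplane arrangement, which gives on the order of $n^{K-1}$ inequalities. RU show that the test detects every alternative whose largest violation of these inequalities, $Q(b)$, is of order $n^{-1/2}$ times the critical value.

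This paper asks how many inequalities such a guarantee requires. Identification alone is cheap, since the $n$ indicators of single observations already characterize RU's finite sample identified set. Power requires instruments that pool many observations. We allow any nonnegative instruments and any critical values that depend only on the covariates. For fixed $K$, independent errors, and continuous covariates satisfying Assumption 3 below, the number of inequalities needed to detect $Q(b)\ge\rho$ is, up to logarithms,

$$M_n(\rho)\equiv\max\left\{\rho^{-K/2},\ n^{-1/2}\rho^{1/2-K}\right\}.\tag{1.1}$$

With fewer, there is an alternative with $Q(b)\ge\rho$ at which power exceeds the level by only $o(1)$. The table gives the counts for $\rho=n^{-1/2}$, ignoring logarithms in both $\rho$ and the count.

| Instruments | $K=2$ | $K=3$ | $K=4$ | any $K\ge3$ |
|---|---|---|---|---|
| All of RU's | $n$ | $n^2$ | $n^3$ | $n^{K-1}$ |
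| Best subset of RU's | $n^{1/2}$ | $n$ | $n^{3/2}$ | $n^{(K-1)/2}$ |
| Best possible | $n^{1/2}$ | $n^{3/4}$ | $n^{5/4}$ | $n^{(2K-3)/4}$ |

Thus with three or more covariates the most economical instruments are not half-spaces, although the model's decision boundary is flat.

Several literatures study related choices. Core determining classes (Galichon and Henry, 2011) reduce the number of inequalities while preserving identification. Andrews and Shi (2013), Armstrong (2014) and Chetverikov (2018) study instruments and weights for conditional moment inequalities. Arias-Castro, Donoho and Huo (2005) and Walther (2010) thin the collections of sets used by scan statistics. We borrow scale-dependent critical values from Dümbgen and Spokoiny (2001).

The closest work is on half-space range searching, where a half-space must be written as a union of stored sets. Brönnimann, Chazelle and Pach (1993) and Arya, Mount and Xia (2012) prove lower bounds for that problem. The idea that overlapping curved sets save storage comes from this literature. So does the exponent $K/2$ in (1.1), which appears in da Fonseca and Mount (2010). Those results do not bound the power of a test. An instrument may have unequal weights and may extend outside the half-space, and many weakly violated inequalities may together cause rejection. Sampling noise is also responsible for the second term in (1.1). To our knowledge, no lower bound of this kind was previously available for the binary response model.

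Section 2 sets out the problem, Section 3 constructs the test, and Section 4 gives the lower bounds. Section 5 concludes. Proofs are in the Appendix. References to RU's results use the numbering of their arXiv version.

## 2 Model and Moment Restrictions

### 2.1 Model

Write $\mathcal X_n=(X_1,\dots,X_n)$. The first two assumptions are those of RU, with an unrestricted parameter space.

**Assumption 1.** For some $\beta\in\mathbb R^K$, $Y_i=1\{X_i\beta+U_i\ge0\}$ for all $i$. Given $\mathcal X_n$, the variables $1\{U_i\ge0\}$ are independent Bernoulli$(1/2)$.

**Assumption 2.** Given $\mathcal X_n$, the variables $U_1,\dots,U_n$ are independent.

**Assumption 3.** $K\ge2$ is fixed and the $X_i$ are i.i.d. The direction $X_i/\|X_i\|$ has a bounded density on the unit sphere, and this density is bounded away from zero on some nonempty open set.

Assumption 3 covers nondegenerate normal covariates, with or without an added intercept.

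Fix the null value $b\ne0$, so that almost surely $X_ib\ne0$ for all $i$. Define

$$Z_i\equiv\operatorname{sign}(X_ib)(2Y_i-1),\qquad \mu_i\equiv\mathbb E[Z_i\mid\mathcal X_n],\qquad W(\beta)\equiv\{i:(X_ib)(X_i\beta)<0\}.$$

We call $W(\beta)$ a wedge. The model implies $\mu_i\le0$ on $W(\beta)$ and $\mu_i\ge0$ elsewhere. Conversely, if no $X_i\beta$ is zero, every $\mu\in[-1,1]^n$ with these signs arises under Assumptions 1 and 2. To obtain it, take $U_i$ continuous and symmetric with $\mathbb P(|U_i|<|X_i\beta|\mid\mathcal X_n)=|\mu_i|$.

RU's instruments are $1\{X_ib>0>X_iv\}$ and $1\{X_ib<0<X_iv\}$, which we call *wedge instruments*. The largest violation of the resulting inequalities is attained at $v=\beta$ and equals

$$Q(b)=\frac1n\max\Big\{\sum_{i:X_ib>0}\mu_i^-,\ \sum_{i:X_ib<0}\mu_i^-\Big\},\qquad \mu_i^-\equiv\max\{-\mu_i,0\}.$$

### 2.2 Tests Based on $M$ Inequalities

**Definition 1.** A *max test with $M\ge1$ inequalities* rejects if and only if

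$$g_j\cdot Z<-t_j\quad\text{for some }j\le M.$$

The instruments $g_j\in[0,\infty)^n$ and the critical values $t_j\in\mathbb R$ may depend arbitrarily on $\mathcal X_n$.

RU's test is a max test, because each of its studentized statistics is a monotone function of the corresponding sample moment.

Under $\beta=b$ we have $Z_i\ge\xi_i\equiv\operatorname{sign}(X_ib)(2\cdot1\{U_i\ge0\}-1)$, and the $\xi_i$ are independent Rademacher variables. The case $Z=\xi$ is allowed. A max test therefore has conditional level $\alpha$ exactly when

$$R(t)\equiv\mathbb P(g_j\cdot\xi<-t_j\text{ for some }j\mid\mathcal X_n)\le\alpha.\tag{2.1}$$

Fix $0<\alpha<\gamma<1$. A test *detects $\rho$* if its conditional power is at least $\gamma$ at every distribution satisfying Assumptions 1 and 2 with $Q(b)\ge\rho$.

By RU's Corollary 2 and a union bound for the critical value, their test detects a multiple of $\sqrt{\log n/n}$. No level $\alpha$ test detects a small enough multiple of $n^{-1/2}$, as one sees by comparing $\mu=0$ with a constant negative $\mu$ at $\beta=-b$.

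Throughout, $d\equiv K-1$ and $\ell\equiv\log n$. Constants $c$ and $C$ depend only on $K$, $b$, $\alpha$, $\gamma$ and the law of $X_i$, and $n$ exceeds such a constant. The results hold conditional on any $\mathcal X_n$ in an event $\Omega_n$ of probability at least $1-1/n$, defined in Lemma 1.

### 2.3 A Simple Example: Three Covariates

The following heuristic explains (1.1). When $K=3$, rescaling each $X_i$ turns the sample into points in a plane and the wedge into a half-plane. A difficult alternative has $\mu_i=1$ outside the half-plane and places its violation in a strip of width $\rho$ along the edge. A half-plane instrument must match the slope and intercept of the edge to within $\rho$, so $\rho^{-2}$ of them are needed.

A parabolic band of thickness $\rho$ can touch the edge from inside along a length $\sqrt\rho$ and then bend away. Its slope need only be right to within $\sqrt\rho$, so $\rho^{-3/2}$ bands suffice to cover every strip. The contact region holds $n\rho^{3/2}$ observations, against noise of size $\sqrt{n\rho}$. The ratio is $\rho\sqrt n$, so nothing is lost in the rate. In higher dimensions the contact region can be too small to be seen. The bands must then be flattened, which produces the second term of (1.1).

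## 3 Inference Based on Paraboloid Shells

For $l\le K$ and $\sigma=\pm1$, a *chart* consists of those $X$ whose $l$th component $X_{(l)}$ is largest in absolute value and for which $(Xb)X_{(l)}$ has sign $\sigma$. Its coordinates are

$$x=\big(X_{(j)}/(4dX_{(l)})\big)_{j\ne l}\in[-1/(4d),1/(4d)]^d.$$

A *frame* is a chart together with a choice of one coordinate, or its negative, as the vertical coordinate $x_d$. We write $x=(x',x_d)$. There are $4dK$ frames.

Let $c_1$ and $c_2$ be small constants, and let $\rho\ge C_0n^{-1/2}$ for a large constant $C_0$. For each $k\ge1$ with $w\equiv2^{-k}\ge c_1\rho$, choose $\eta\in[w,\sqrt w]$ such that

$$J_k\equiv(\eta/w)^{d-1}=\min\left\{w^{-(d-1)/2},\ c_2\,\rho\sqrt{n/w}\;k^{-5/2}\right\}.\tag{3.1}$$

This is possible because the right side is at least one when $C_0$ is large. Put $\kappa=d\eta^2/w$. In each frame, the *shells of level $k$* are

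$$S(p,q)\equiv\left\{x:\ 0\le q+p\cdot x'-\tfrac\kappa2\|x'\|^2-x_d\le2w\right\},$$

where $p\in\eta\mathbb Z^{d-1}$, $q\in(w/2)\mathbb Z$, and $\|p\|$ and $|q|$ are at most a large constant depending only on $d$.

Let $N_k$ be the number of shells of level $k$, and let $|S|$ be the number of observations in $S$. The test rejects if, for some $k$ and some shell $S$ of level $k$,

$$\sum_{i\in S}Z_i<-\sqrt{2|S|\log(2^kN_k/\alpha)}.\tag{3.2}$$

**Theorem 1.** *Let Assumption 3 hold and let $C_0n^{-1/2}\le\rho\le1$. The test (3.2) uses at most $C(\log n)^{5/2}M_n(\rho)$ inequalities. It has conditional level $\alpha$ under Assumption 1, and on $\Omega_n$ it detects $\rho$.*

Size control uses neither Assumption 2 nor Assumption 3. It holds at every design with $X_ib\ne0$ for all $i$.

## 4 Lower Bounds

The main result is that no choice of instruments does substantially better.

**Theorem 2.** *Let Assumption 3 hold and let $n^{-1/2}\le\rho\le1$. On $\Omega_n$, consider any level $\alpha$ max test with*

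$$M\le M_n(\rho)/(\log n)^{10K}$$

*inequalities. There is a distribution satisfying Assumptions 1 and 2, with $Q(b)\ge\rho$, at which its conditional power is at most $\alpha+C(\log n)^{-1/2}$.*

The proof draws a wedge at random and considers a thin layer inside its boundary. An instrument is useful there only if it has many observations in the layer and few outside the wedge. Convexity and Plancherel's identity limit how often one instrument can have such a sharp edge. If $M$ is small, most of some layer therefore meets no useful instrument, and we place the violation there. An anti-concentration argument then shows that the remaining instruments cannot detect it collectively.

**Corollary 1.** *Let Assumption 3 hold and let $C_0n^{-1/2}\le\rho_n\le n^{-1/2+o(1)}$. On $\Omega_n$, the least number of inequalities in a level $\alpha$ max test that detects $\rho_n$ is $n^{1/2+o(1)}$ if $K=2$ and $n^{(2K-3)/4+o(1)}$ if $K\ge3$.*

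For tests that are valid under Assumption 1 alone, as RU's is, the sign restriction on the instruments can be dropped.

**Corollary 2.** *Theorem 2 also holds for every test that has conditional level $\alpha$ under Assumption 1 and whose acceptance region for $(Y_1,\dots,Y_n)$ is an intersection of $M$ half-spaces.*

The last result shows what can be achieved by keeping a subset of RU's inequalities.

**Theorem 3.** *Let Assumption 3 hold. On $\Omega_n$:*

*(i) If $C\sqrt{\log n/n}\le\rho\le1$, some level $\alpha$ max test with at most $C\rho^{1-K}$ wedge instruments detects $\rho$.*

*(ii) If $n^{-1/2}\le\rho\le1$, the conclusion of Theorem 2 holds for every level $\alpha$ max test that uses only wedge instruments and has $M\le\rho^{1-K}/(\log n)^{10K}$.*

## 5 Conclusion

Under Assumption 3 with $K\ge3$, the root-$n$ power guarantee of RU can be kept with about $n^{(2K-3)/4}$ inequalities, and no max test can keep it with substantially fewer. Discarding original inequalities achieves only part of this saving. The rest requires instruments of a different shape.

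The results concern orders of magnitude, and we have not optimized the logarithms. The lower bound is a worst case over the whole model and uses strongly heteroskedastic alternatives, so fewer inequalities may suffice under a margin condition. It does not cover statistics that sum the violations or critical values that depend on the outcomes, and it is not a bound on running time. The exponent for the least favorable covariate design remains open.

## Appendix A: Proofs

### A.1 The event $\Omega_n$

Call a subset of $\mathbb R^K$ *simple* if it is a Boolean combination of at most $10K$ polynomial inequalities of degree at most two. Let $\mathcal C_k$ consist of the sets

$$\{X\in S_0:\ X\text{ lies in at least }a\text{ of }S_1,\dots,S_k\text{ and in at most }a'\text{ of }S_1',\dots,S_k'\},$$

where all the sets involved are simple. Every simple set belongs to $\mathcal C_1$.

**Lemma 1.** *With probability at least $1-1/n$, no $X_ib$ is zero and, for all $k\le n$ and $S\in\mathcal C_k$,*

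$$\tfrac12n\,\mathbb P(X\in S)-Ck\ell\ \le\ \#\{i:X_i\in S\}\ \le\ 2n\,\mathbb P(X\in S)+Ck\ell.$$

*We denote this event by $\Omega_n$.*

*Proof.* Simple sets have finite VC dimension, so $\mathcal C_k$ has at most $\Pi=n^{Ck}$ traces on $2n$ points. Write $P$ and $P_n$ for the law and the empirical law of the covariates. The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) state that, with probability at least $1-2\tau$, every $S\in\mathcal C_k$ satisfies

$$|P_n(S)-P(S)|\le2\sqrt{\max\{P_n(S),P(S)\}\log(4\Pi/\tau)/n}.$$

Take $\tau=1/(2n^2)$, apply $2\sqrt{xy}\le x/2+2y$, and take a union bound over $k$. ∎

From here on, probabilities are conditional on $\mathcal X_n$.

### A.2 Proof of Theorem 1

*Level.* By Hoeffding's inequality, a shell of level $k$ contributes at most $\alpha2^{-k}/N_k$ to (2.1). These contributions sum to at most $\alpha$.

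*Count.* We have $N_k\le C\eta^{1-d}w^{-1}=Cw^{-d}/J_k$. By (3.1),

$$N_k\le C\max\left\{w^{-(d+1)/2},\ \frac{k^{5/2}w^{1/2-d}}{c_2\rho\sqrt n}\right\}.$$

Since $k\le C\ell$, summing over dyadic $w\ge c_1\rho$ gives $C\ell^{5/2}M_n(\rho)$.

*Power.* Suppose $Q(b)\ge\rho$. Call the sum of $\mu_i^-$ over a set its *mass*. One of the $2K$ charts has mass at least $n\rho/(2K)$.

In that chart the wedge is an open half-space or the whole cube. In a suitable frame it is therefore $\{y(x)>0\}$, where

$$y(x)=a\cdot x'+a_0-x_d,\qquad\|a\|_\infty\le1,\quad|a_0|\le\tfrac12.$$

In particular $y\le1$ on the cube.

The coordinates $x$ have a bounded density. By Lemma 1, the set $\{0<y\le2c_1\rho\}$ holds at most $n\rho/(4K)$ observations when $c_1$ is small. Since $\sum k^{-2}<2$, there is a level $k$ for which $\{w<y\le2w\}$ has mass at least $n\rho/(8Kk^2)$.

As $p$ ranges over $\eta\mathbb Z^{d-1}$, the point $z_p=(p-a)/\kappa$ ranges over a grid of spacing $\eta/\kappa=w/(d\eta)\le1$. Keep those $p$ for which $z_p$ is a nearest grid point to some $x'$ in the cube. There are at most $CJ_k$ of them. For each, choose $q\in(w/2)\mathbb Z$ such that

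$$e\equiv a_0-q-\tfrac\kappa2\|z_p\|^2\in(0,w/2].$$

Because $\kappa\le d$, both $p$ and $q$ are bounded by a constant depending only on $d$. Completing the square gives

$$q+p\cdot x'-\tfrac\kappa2\|x'\|^2-x_d=y(x)-e-\tfrac\kappa2\|x'-z_p\|^2.$$

Hence $S(p,q)$ lies inside the wedge. If $z_p$ is nearest to $x'$, then $\kappa\|x'-z_p\|^2\le d\eta^2/\kappa=w$. So these shells together cover $\{w<y\le2w\}$.

One of them, $S$, therefore satisfies

$$-\sum_{i\in S}\mu_i\ \ge\ \frac{n\rho}{Ck^2J_k}\ \ge\ \frac{\sqrt{nwk}}{Cc_2}.$$

Lemma 1 gives $|S|\le Cnw$, and $N_k\le C2^{kd}$. The threshold in (3.2) is thus at most $C\sqrt{nwk}$ in absolute value. None of these constants depends on $c_2$. For small $c_2$, Hoeffding's inequality shows that (3.2) holds for $S$ with probability at least $\gamma$. ∎

### A.3 Hiding a violation from a max test

Fix instruments $g_1,\dots,g_M$. Let $\lambda_j(s)$ be the $s$th largest entry of $g_j$, and let $\lambda(s)=(\lambda_j(s))_{j\le M}$. Let $s_0$ be the power of two in $[\ell^8,2\ell^8)$, and put $\delta=\ell^{-9}$. Write $\lambda_j=\lambda_j(s_0)$, and let $T_j$ index $s_0$ largest entries of $g_j$. The *bands* of $g_j$ are the sets

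$$\{i:\ 2^{-k}\lambda_j<g_{ji}\le2^{1-k}\lambda_j\},\qquad k=1,\dots,\lceil\log_2n\rceil.$$

We use the following theorem of Kane (2014). If $F$ is the indicator of an intersection of $M$ half-spaces and $y$ is uniform on $\{\pm1\}^s$, then the expected number of coordinates of $y$ whose reversal changes $F$ is at most $C\sqrt{s\log(2M)}$. Deducing anti-concentration from it follows O'Donnell, Servedio and Tan (2022).

**Lemma 2.** *For all $t\in\mathbb R^M$ and $1\le s\le n$,*

$$R(t-2\lambda(s))\le R(t)+C\sqrt{\log(2M)/s}.$$

*Proof.* We may assume $s\ge C\log(2M)$, since otherwise the claim is trivial. Let $E$ be the event that $g_j\cdot\xi\ge-t_j$ for all $j$, while $g_j\cdot\xi<-t_j+2\lambda_j(s)$ for some $j$. We must bound $\mathbb P(E)$.

Assign each coordinate independently and uniformly to one of $s$ groups, and fix $j$. The $s$ largest entries of $g_j$ occupy at least $(1-e^{-1})s$ groups on average. By the bounded differences inequality, they occupy at least $s/2$ groups except with probability $e^{-cs}$.

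Given the assignment, the group sums of $g_{ji}\xi_i$ are independent. By symmetry, each occupied group has sum at least $\lambda_j(s)$ with probability at least $1/4$. So, except with probability $2Me^{-cs}$, every $j$ has at least $s/16$ groups with sum at least $\lambda_j(s)$. When this and $E$ both occur, there are at least $s/16$ groups whose reversal turns acceptance at $t$ into rejection.

Write $\xi_i$ as the product of an independent sign $\xi_i'$ and a uniform sign shared by its group. Given the assignment and $\xi'$, acceptance is an intersection of $M$ half-spaces in the $s$ group signs. Kane's theorem gives

$$\frac s{16}\left(\mathbb P(E)-2Me^{-cs}\right)\le C\sqrt{s\log(2M)}.$$

Since $2Me^{-cs}\le C/\sqrt s$, the claim follows. ∎

The next lemma handles the largest entries. Let $\xi^T$ denote $\xi$ with its coordinates in $T$ set to $-1$.

**Lemma 3.** *Let $\Phi$ be a random set of indices, independent of $\xi$, with $\mathbb P(T\subseteq\Phi)\le\delta^{|T|}$ for all $T$. Then for every $t$,*

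$$\mathbb P\left(g_j\cdot\xi^{\Phi\cap T_j}<-t_j-3|\Phi\cap T_j|\lambda_j\text{ for some }j\right)\le(1+\delta)^{s_0}R(t).$$

*Proof.* The inequalities are strict and there are finitely many outcomes. Any zero $\lambda_j$ may therefore be replaced by a small positive number without changing the event. Put

$$\Delta(z)=\max_j(-t_j-g_j\cdot z)/\lambda_j,$$

and let $j(z)$ be the first maximizer.

Choose $T\subseteq\Phi$ to maximize $\Delta(\xi^T)-3|T|$, and set $z=\xi^T$. On the event in question the maximum is positive, so the test rejects at $z$.

Every $i\in T$ has $\xi_i=1$, since otherwise removing $i$ would increase the objective by three. Every $i\in T$ also lies in $T_{j(z)}$. Otherwise removing $i$ would reduce $\Delta$ by at most two, which again increases the objective.

On the event, there are thus a rejected point $z$ and a set $T\subseteq T_{j(z)}\cap\Phi$ such that $\xi$ equals $z$ with the coordinates in $T$ set to $+1$. A union bound gives

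$$\sum_{z\text{ rejected}}\ \sum_{T\subseteq T_{j(z)}}2^{-n}\delta^{|T|}=(1+\delta)^{s_0}R(t).\qquad∎$$

**Lemma 4.** *Consider a level $\alpha$ max test with $M\le n^K$. Let $B\subseteq W\subseteq\{1,\dots,n\}$, and suppose that every band $A$ of every instrument satisfies*

$$|A\cap B|\le\ell^2\sqrt{|A|}+\ell\,|A\setminus W|.\tag{A.1}$$

*Let the $Z_i$ be independent, with means $-\delta$ on $B$, $0$ on $W\setminus B$, and $1$ outside $W$. Then the test rejects with probability at most $\alpha+C\ell^{-1/2}$.*

*Proof.* Let $\Phi$ contain each element of $B$ independently with probability $\delta$. We may take $Z_i=-1$ on $\Phi$, $Z_i=1$ outside $W$, and $Z_i=\xi_i$ elsewhere.

For a band $A$ of $g_j$, write $A^{\rm out}=A\setminus(W\cup T_j)$. By Chernoff's inequality, with probability at least $1-1/n$ all instruments and bands satisfy

$$|\Phi\cap T_j|\le C\ell,\qquad|\Phi\cap A|\le2\delta|A\cap B|+C\ell,\qquad\#\{i\in A^{\rm out}:\xi_i=-1\}\ge\tfrac14|A^{\rm out}|-C\ell.$$

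Work on this event, and take a band with weights in $(w,2w]$. By (A.1),

$$\delta|A\cap B|\le\ell^{-7}\sqrt{|A|}+\ell^{-8}|A^{\rm out}|+2.$$

It follows that

$$\sum_{i\in A\setminus T_j}g_{ji}(\xi_i-Z_i)\le4w|\Phi\cap A|-2w\,\#\{i\in A^{\rm out}:\xi_i=-1\}\le Cw\left(\ell^{-7}\sqrt{|A|}+\ell\right).$$

Let $s$ be the largest power of two not exceeding $\max\{|A|,s_0\}$. Then $w\le\lambda_j(s)$ and $\sqrt s\ge\ell^4$. The last expression is therefore at most $C\ell^{-3}\sqrt s\,\lambda_j(s)$.

Entries in neither $T_j$ nor a band are at most $\lambda_j/n$, so together they contribute at most $2\lambda_j$. On $T_j$ we have $Z_i\ge\xi_i^{\Phi\cap T_j}$. Summing over the $O(\ell)$ bands gives

$$g_j\cdot Z\ \ge\ g_j\cdot\xi^{\Phi\cap T_j}+3|\Phi\cap T_j|\lambda_j-D_j,\qquad D_j\equiv C\ell^{-2}\sum_s\sqrt s\,\lambda_j(s),$$

where $s$ runs over the powers of two in $[s_0,n]$.

By Lemma 3 applied at $t-D$, the rejection probability is at most $1/n+e^{2/\ell}R(t-D)$. For each $s$, apply Lemma 2 a total of $\lceil C\ell^{-2}\sqrt s\rceil$ times. This yields

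$$R(t-D)\le\alpha+\sum_sC\ell^{-2}\sqrt s\,\sqrt{\ell/s}\le\alpha+C\ell^{-1/2}.\qquad∎$$

### A.4 How often a set can have a sharp edge

By Assumption 3, the density of the direction is bounded below on an open subset of one of the hemispheres $\{Xb>0\}$ and $\{Xb<0\}$. Map that hemisphere to $\mathbb R^d$ by taking affine coordinates $x$ for $X/(Xb)$. Choose the coordinates so that the resulting density lies between $c$ and $C$ on the unit ball $\mathbb B$. Every open half-space in $x$ is the trace of a wedge. Let $\mathcal P$ be the set of observations in this hemisphere with $x_i\in\mathbb B$.

Fix $\varepsilon\in[n^{-1/2},1/8]$. Let $\nu$ be the uniform law of $h=(u,r)$ on $\mathbb S^{d-1}\times[-1/4,1/4]$. The half-space $\{x\cdot u<r\}$ has *layer* and *outside*

$$L_h=\{x\in\mathbb B:r-\varepsilon\le x\cdot u<r\},\qquad O_h=\{x\in\mathbb B:x\cdot u\ge r\}.$$

Put $\theta=2^{-d-7}$. We say that $h$ *exposes* $A\subseteq\mathcal P$ if

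$$|A\cap L_h|>\ell^2\sqrt{|A|}\qquad\text{and}\qquad|A\cap O_h|<\theta\,|A\cap L_h|.$$

**Lemma 5.** *On $\Omega_n$, every $A\subseteq\mathcal P$ satisfies*

$$\int1\{h\text{ exposes }A\}\,|A\cap L_h|\,d\nu(h)\le C\ell^2\,\frac{n\varepsilon}{M_n(\varepsilon)}.$$

*Proof.* Fix a power of two $m$. Let $H$ be the set of exposing $h$ with $m\le|A\cap L_h|<2m$, and suppose $\pi\equiv\nu(H)>0$. There are $O(\ell)$ possible values of $m$, so it suffices to prove

$$\pi m\le C\ell\,n\varepsilon/M_n(\varepsilon).\tag{A.2}$$

Exposure implies $2m>\ell^2\sqrt{|A|}$ and $2m>\ell^4$. For $h\in H$, the $m$th largest value of $x\cdot u$ over $A$ lies in $[r-\varepsilon,r)$. For each $u$ this confines $r$ to an interval of length $\varepsilon$, so

$$\pi\le2\varepsilon.\tag{A.3}$$

*Step 1: a homogeneous subset.* For $y\in\mathbb B$, define

$$\omega(y)=\nu\{h\in H:y\in L_h\},\qquad\omega'(y)=\nu\{h\in H:y\in O_h\}.$$

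Then $\sum_A\omega\ge\pi m$ and $\sum_A\omega'\le\theta\sum_A\omega$. Points with $\omega'>2\theta\omega$ carry at most half of $\sum_A\omega$. Points with $\omega<\pi/(4n)$ carry at most a quarter. The remaining values of $\omega$ fall in $O(\ell)$ dyadic ranges. Hence there are $\omega_0\le\pi$ and $G\subseteq A$ such that

$$\omega\ge\omega_0\ \text{ and }\ \omega'\le4\theta\omega_0\ \text{ on }G,\qquad\omega_0|G|\ge c\pi m/\ell.\tag{A.4}$$

We compare $G$ with the region

$$\Gamma=\{y\in\mathbb B:\ \omega(y)\ge\omega_0/4,\ \ \omega'(y)\le16\theta\omega_0\}.$$

*Step 2: convexity.* Draw $\lceil4\pi/\omega_0\rceil$ independent elements from $\nu(\cdot\mid H)$. A point of $\Gamma$ lies in one of their layers with probability at least $1-e^{-1}$. It lies in one of their outsides with probability at most $80\theta<0.32$. So with probability at least $0.3$ it lies in a layer and in no outside.

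The points of $\mathbb B$ in no outside form a convex set, and those that also lie in a layer are within $\varepsilon$ of its boundary. A convex subset of $\mathbb B$ has bounded surface area, so these points have volume at most $C\varepsilon$. Taking expectations gives

$$\operatorname{vol}\Gamma\le C\varepsilon.\tag{A.5}$$

*Step 3: Plancherel's identity.* Let

$$\psi=\sum_{j=0}^d(-1)^j\binom dj1_{[j-1,j)},\qquad f(u,r)=\int_\Gamma\psi\Big(\frac{y\cdot u-r}{\varepsilon}\Big)dy.$$

Since $\psi\ge1_{[-1,0)}-2^d1_{[0,\infty)}$,

$$\int_Hf\,d\nu\ \ge\ \int_\Gamma(\omega-2^d\omega')\ \ge\ \frac{\omega_0}8\operatorname{vol}\Gamma.$$

The function $\psi$ is a $d$th difference of $1_{[-1,0)}$. Its Fourier transform therefore satisfies $|\hat\psi(\tau)|\le\min\{2,|\tau|\}^d$, and so $|\hat\psi(\tau)|^2\le C|\tau|^{d-1}$. The Fourier transform of $f(u,\cdot)$ has modulus $\varepsilon|\hat\psi(\varepsilon\tau)|\,|\widehat{1_\Gamma}(\tau u)|$. Apply Plancherel's identity in $r$, and then in $\mathbb R^d$ in polar coordinates:

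$$\int f^2d\nu\le C\varepsilon^{d+1}\int_{\mathbb S^{d-1}}\int_{\mathbb R}|\widehat{1_\Gamma}(\tau u)|^2|\tau|^{d-1}d\tau\,du\le C\varepsilon^{d+1}\operatorname{vol}\Gamma.$$

The Cauchy–Schwarz inequality on $H$ now gives

$$\operatorname{vol}\Gamma\le C\pi\varepsilon^{d+1}/\omega_0^2.\tag{A.6}$$

*Step 4: from volume to counts.* The region $\Gamma$ depends on the sample, so we approximate it by a set to which Lemma 1 applies. Draw $k=\lceil C_1\ell\pi/\omega_0\rceil$ independent elements from $\nu(\cdot\mid H)$, and put $a=k\omega_0/\pi\ge C_1\ell$. Let $\hat\Gamma$ consist of the points of $\mathbb B$ lying in at least $a/2$ of their layers and at most $8\theta a$ of their outsides.

At a point of $G$, the expected counts are at least $a$ and at most $4\theta a$. At a point of $\mathbb B\setminus\Gamma$, either the first is below $a/4$ or the second is above $16\theta a$. For large $C_1$, Chernoff's inequality shows that a point of the first kind is omitted, or a point of the second kind included, with probability at most $n^{-2}$. Some draw therefore has $G\subseteq\hat\Gamma$ and $\operatorname{vol}\hat\Gamma\le\operatorname{vol}\Gamma+1/n$.

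By (A.4), $k\le C\ell^2|G|/m\le C|G|/\ell^2\le n$. Since $\hat\Gamma$ corresponds to a member of $\mathcal C_k$, Lemma 1 gives

$$|G|\le Cn\operatorname{vol}\Gamma+Ck\ell\le Cn\operatorname{vol}\Gamma+C|G|/\ell.$$

For large $n$ it follows that $|G|\le Cn\operatorname{vol}\Gamma$.

*Step 5: conclusion.* By (A.5) and (A.6),

$$|G|\le C\min\{|A|,n\varepsilon\},\qquad\omega_0^2|G|\le Cn\pi\varepsilon^{d+1}.$$

Multiplying these and using (A.4) gives

$$\pi m^2\le C\ell^2n\varepsilon^{d+1}\min\{|A|,n\varepsilon\}.\tag{A.7}$$

Multiplying (A.7) by (A.3) and taking square roots gives $\pi m\le C\ell\,n\varepsilon\cdot\varepsilon^{(d+1)/2}$. Alternatively, bound the minimum in (A.7) by $\sqrt{|A|n\varepsilon}$ and divide by $m>\ell^2\sqrt{|A|}/2$. This gives $\pi m\le Cn\varepsilon\cdot n^{1/2}\varepsilon^{d+1/2}$. Since $d=K-1$, the two bounds together prove (A.2). ∎

### A.5 Proofs for Section 4

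**Proof of Theorem 2.** Put $\varepsilon=\rho\ell^{10}$. The hypothesis implies $M\le n^K$ and $1\le M\le M_n(\varepsilon)/\ell^5$. The latter forces $\varepsilon\le1/8$ for large $n$.

Intersect each band of each instrument with $\mathcal P$, which gives at most $CM\ell$ sets. For each $h$, let $B_h$ consist of the observations in $\mathcal P\cap L_h$ that belong to none of the sets exposed by $h$. Lemma 1 gives $|\mathcal P\cap L_h|\ge cn\varepsilon$ for every $h$. By Lemma 5,

$$\int|B_h|\,d\nu\ \ge\ cn\varepsilon-CM\ell^3\frac{n\varepsilon}{M_n(\varepsilon)}\ \ge\ \frac c2n\varepsilon.$$

Choose $h$ with $|B_h|\ge cn\varepsilon/2$. By avoiding a $\nu$-null set, we may also require that the corresponding $\beta$ has $X_i\beta\ne0$ for all $i$. Put $B=B_h$ and $W=W(\beta)$.

Let $A$ be a band. If $h$ exposes $A\cap\mathcal P$, then $A\cap B$ is empty. Otherwise

$$|A\cap B|\le\ell^2\sqrt{|A|}+|A\setminus W|/\theta.$$

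In both cases (A.1) holds for large $n$.

By Section 2.1, the distribution in Lemma 4 arises under Assumptions 1 and 2. All of $B$ lies in one hemisphere, so

$$Q(b)=\delta|B|/n\ge c\ell\rho/2\ge\rho.$$

Lemma 4 gives the bound on power. ∎

**Proof of Corollary 1.** For large $n$, $\alpha+C\ell^{-1/2}<\gamma$. Apply Theorems 1 and 2, noting that $M_n(\rho_n)=\max\{n^{K/4},n^{(2K-3)/4}\}\,n^{o(1)}$. ∎

**Proof of Corollary 2.** The sample space is finite, so the test can be written as in Definition 1 with $g_j\in\mathbb R^n$. Let $g_j^+$ and $g_j^-$ be the positive and negative parts of $g_j$. Consider the max test that rejects when $g_j^+\cdot Z-\|g_j^-\|_1<-t_j$ for some $j$. It rejects whenever the original test does, so it suffices to show that it has level $\alpha$.

Given $\xi$, suppose the new test rejects at $\xi$, and take the first $j$ responsible. Set $Z_i=1$ where $g_{ji}<0$ and $Z_i=\xi_i$ elsewhere. The original test rejects at this $Z$. If the new test accepts at $\xi$, set $Z=\xi$.

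The resulting law of $Z$ is a null distribution under Assumption 1, which allows the magnitudes $|U_i|$ to depend on all the signs. Hence (2.1) holds for the new test. ∎

**Proof of Theorem 3.** (i) Take $v$ in a $c\rho$-net of the unit sphere of $\mathbb R^K$. This gives $M\le C\rho^{-d}$ instruments. The common critical value $\sqrt{2n\log(M/\alpha)}$ gives level $\alpha$.

Suppose $Q(b)\ge\rho$, normalize $\|\beta\|=1$, and let $v$ be the nearest point of the net. The signs of $X_iv$ and $X_i\beta$ differ only if $|X_i\beta|\le c\rho\|X_i\|$. By Lemma 1 this holds for at most $n\rho/2$ observations when $c$ is small. One of the two instruments for $v$ then has $g\cdot\mu\le-n\rho/2$. Hoeffding's inequality gives power at least $\gamma$.

(ii) Put $\varepsilon=\rho\ell^{10}$. Then $M\le n^K$ and $1\le M\le\varepsilon^{-d}\ell^{-10}$, so $\varepsilon\le1/8$. Let $B_h$ be the observations in $\mathcal P\cap L_h$ with $\|x_i\|\le1/2$. Lemma 1 gives $cn\varepsilon\le|B_h|\le Cn\varepsilon$.

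The only possible nonempty band of a wedge instrument is its support $A$. In the coordinates of Section A.4, the support is empty, is everything, or is a half-space $V=\{x\cdot u'<r'\}$. In the first two cases (A.1) holds by Lemma 1.

In the third case (A.1) is trivial unless $V$ contains some $x_0\in B_h$, so suppose that it does. We claim that

$$\operatorname{vol}(V\cap O_h)\ge c\varepsilon\quad\text{unless}\quad\|u-u'\|+|r-r'|\le C\varepsilon.$$

The set $V\cap O_h$ contains $x_0+\{z:\|z\|\le1/2,\ z\cdot u>\varepsilon,\ z\cdot u'<0\}$. This set has volume at least $c\|u-u'\|-C\varepsilon$, which settles the case $\|u-u'\|\ge C_2\varepsilon$ for a large constant $C_2$.

If $\|u-u'\|<C_2\varepsilon$, then $r'>x_0\cdot u'\ge r-(C_2+1)\varepsilon$. If in addition $r'\ge r+(C_2+1)\varepsilon$, then $V$ contains $\{x\in\mathbb B:r\le x\cdot u<r+\varepsilon\}$. This proves the claim.

When $\operatorname{vol}(V\cap O_h)\ge c\varepsilon$, Lemma 1 shows that at least $cn\varepsilon$ elements of $A$ lie outside the wedge, so (A.1) holds. The exceptional $h$ for all instruments together have $\nu$-measure at most $CM\varepsilon^d<1/2$. Choose any other $h$ whose $\beta$ has $X_i\beta\ne0$ for all $i$, and conclude from Lemma 4 as in the proof of Theorem 2. ∎
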